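\documentclass{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{theoremintro}{Theorem}
\renewcommand{\thetheoremintro}{\Alph{theoremintro}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Ko}{\mathrm{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Alt}{\mathrm{Alt}}
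\newcommand{\uq}{\underline{q}}

\title{A short proof of the perturbation theorem for Feynman--Kac models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Moral and Gerber showed that, when a Feynman--Kac model is confined by
its potential functions, local errors of size $\Delta$ produce a global
error of order at most $\Delta\log(1+\Delta^{-1})$, whatever the time
horizon. We give a short and self-contained proof of this theorem, covering
the total variation and Kolmogorov norms, weighted local errors and the
updated model. The proof applies Doeblin's one-step argument to the
probability measures that give a fixed mass to a reference set. It uses no
product chain, no counting of excursions and no form of Harris' theorem. It
also gives more: the global error is of order $\Delta$, and the
non-vanishing hypothesis of the original theorem is redundant.
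\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Feynman--Kac models and objectives}

\subsubsection{General notation}

Let $(\X,\mathcal{E})$ be a measurable space. We write $\mathcal{M}(\X)$ for
its finite signed measures, $\mathcal{P}(\X)$ for its probability measures
and $\mathcal{B}_1(\X)$ for the measurable functions with values in $[0,1]$.
The integral of $f$ against $\sigma\in\mathcal{M}(\X)$ is $\sigma(f)$, and
$f\sigma$ is the measure with density $f$ relative to $\sigma$. A kernel $Q$
acts on functions by $f\mapsto Q(f)$ and on measures by
$\sigma\mapsto\sigma Q$. All test functions are measurable, and
$\|f\|_\infty\coloneqq\sup_{\X}|f|$.

\subsubsection{Feynman--Kac models}

A model consists of an initial law $\eta_1\in\mathcal{P}(\X)$, potential
functions $G_t\in\mathcal{B}_1(\X)$ and Markov kernels $M_{t+1}$, $t\geq1$.
Put
\[
Q_{t+1}(x,\dd x')\coloneqq G_t(x)M_{t+1}(x,\dd x'),\qquad
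Q_{s,t}\coloneqq Q_{s+1}\cdots Q_t,
\]
where $Q_{t,t}$ is the identity. Whenever the denominators are positive, put
\[
\Psi_t(\mu)\coloneqq\frac{G_t\mu}{\mu(G_t)},\qquad
\Phi_{s,t}(\mu)\coloneqq\frac{\mu Q_{s,t}}{\mu Q_{s,t}(1)},\qquad
\Phi_{t+1}\coloneqq\Phi_{t,t+1},
\]
so that $\Phi_{s,t}=\Phi_{s+1,t}\circ\Phi_{s+1}$ for $s<t$. The
\emph{prediction model} is $\eta_t\coloneqq\Phi_{1,t}(\eta_1)$ and the
\emph{updated model} is $\widehat\eta_t\coloneqq\Psi_t(\eta_t)$.

\subsubsection{Objectives of the article}

By an \emph{approximation} we mean any sequence $\mu_t\in\mathcal{P}(\X)$
with $\mu_t(G_t)>0$ for all $t$. Its one-step predictions are
\[
p_1\coloneqq\eta_1,\qquad p_{t+1}\coloneqq\Phi_{t+1}(\mu_t),
\]
and its \emph{local errors} are the measures $\mu_t-p_t$. The main theorem of
\citet[Theorem~A]{DG} bounds the global errors $\mu_t-\eta_t$ and
$\Psi_t(\mu_t)-\widehat\eta_t$ by a multiple of
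$\vartheta(\Delta)\coloneqq\Delta\log(1+\Delta^{-1})$, where $\Delta$ is the
size of the largest local error. Our aim is to prove that theorem by a much
shorter argument.

\subsection{Main results}

The statement below summarizes Theorem~\ref{thm:main} and
Proposition~\ref{prop:update}. Its hypotheses are those of \citet{DG}, less
one, and are recalled in Section~\ref{sub:conditions}.

\begin{theoremintro}\label{thmA}
Suppose that \ref{A1} holds and that $\eta_1(D_1)>0$. Let $\|\cdot\|$ be the
total variation norm or, if \ref{A3} and \ref{B1} also hold, the Kolmogorov
norm. There is a finite constant $C$ such that every approximation
satisfies, for every $T\geq1$,
\[
\max_{1\leq t\leq T}\Big(\|\mu_t-\eta_t\|\vee
\|\Psi_t(\mu_t)-\widehat\eta_t\|\Big)
\leq C\max_{1\leq t\leq T}\|\mu_t-p_t\|.
\]
\end{theoremintro}

Local errors have norm at most one, and $\Delta\leq\vartheta(\Delta)/\log2$
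on $[0,1]$. Hence Theorem~\ref{thmA} implies the original bound. It also
shows that the logarithm can be removed, a question left open in
\citet[Remark~4.4]{DG}. The precise statements in Section~\ref{sec:main}
include the weighted errors, the Hardy--Krause dual norm and the unbounded
test functions of the original; see Remark~\ref{rem:recover}.

The idea is to work on the set $\K_t$ of probability measures that give mass
at least $\alpha$ to the reference set $D_t$ of \ref{A1}. For small $\alpha$,
the map $\Phi_{t+1}$ sends $\K_t$ into $\K_{t+1}$ with room to spare. One can
therefore subtract a common piece from all the images and still be in
$\K_{t+1}$. A two-step backward induction shows that this piece keeps a fixed
share of the mass at every later time. So the diameter of $\Phi_{s,t}(\K_s)$
shrinks by a fixed factor at each step, and the local errors are summed
against a geometric series.

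\subsection{Related work and novelty}

The only earlier proof of the theorem that we know is that of \citet{DG}. It
first obtains exponential forgetting by running two copies of the model and
counting their joint visits to the level sets of the potentials, in the
tradition of \citet{KV} and \citet{DFMP}. Forgetting and a non-vanishing
hypothesis then yield, in turn, lower bounds on the flow, a comparison of
normalizing constants, and Lipschitz estimates that do not decay in time.
Forgetting is finally interpolated with the Lipschitz estimates, which
produces the logarithm, and a bootstrap on the global error makes the
constant independent of the approximation.

Exponential contraction is known under other hypotheses. \citet{CV16} derive
it from a global minorization together with a comparison of survival
probabilities, and \citet{BCG} extend this to inhomogeneous semigroups.
Local minorizations are handled with Lyapunov functions by \citet{Whiteley},
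\citet{CV23}, \citet{BCGM} and \citet{DHJ}. In the homogeneous Lyapunov
setting, \citet{DGJ} have recently proved time-uniform moment bounds of order
$N^{-1/2}$ for systems of $N$ particles.

Several of our ingredients come from this literature. The pairing of a
minorization with a survival comparison is that of \citet{CV16}. The affine
recursion \eqref{eq:drift} is of the kind used in \citet{CV23} and
\citet[Lemma~4.1(ii)]{BCGM}, and \citet{CV23} also deduce survival comparisons
from comparisons of kernels. Removing a fixed piece of a measure while
staying in an invariant class is a standard step of the coupling method for
expanding maps \citep{Young,KKM}. The telescoping sum is classical
\citep[Chapter~7]{DM}. So is the proof of the Koksma--Hlawka inequality by
summation by parts \citep[Chapter~2]{KN}; the inequality was extended to
general measures by \citet{Gotz} and \citet{AD}, and to unbounded domains by
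\citet{DG}. None of these results is assumed below.

The simplification has three sources.
\begin{enumerate}[label=(\roman*)]
\item \emph{The mass estimates come first.} Lemmas~\ref{lem:split}
and~\ref{lem:survival} are read directly from \ref{A1}. Forgetting then
follows from a one-step argument, with no product space, $h$-transform or
weighted norm.
\item \emph{Forgetting implies a decaying Lipschitz bound.} This is a
consequence of linearity (Lemma~\ref{lem:lip}), so nothing has to be
interpolated. The room to spare in Lemma~\ref{lem:split} absorbs the local
errors, so no bootstrap on the global error is needed.
\item \emph{One argument serves all norms.} The Kolmogorov case needs only a
Koksma--Hlawka inequality for signed measures. Properties of the
Hardy--Krause variation under products, mixtures or changes of domain play no
role.
\end{enumerate}

\subsection{Organization of the article}

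Section~\ref{sec:notation} defines the norms and Section~\ref{sec:KH}
compares them. Section~\ref{sec:main} proves the perturbation bounds.
Section~\ref{sec:PF} records their consequence for particle filters, and
Section~\ref{sec:conclusion} comments on the hypotheses. The five lemmas are
proved in Appendix~\ref{app}.

\paragraph{Reading guide.}
For the total variation norm, Section~\ref{sec:main} and
Appendix~\ref{app:main} form a complete proof.

\section{Notation and definitions}\label{sec:notation}

\subsection{Total variation and Kolmogorov norms}

For $\sigma\in\mathcal{M}(\X)$, let
$\|\sigma\|_\tv\coloneqq\sup_{f\in\mathcal{B}_1(\X)}|\sigma(f)|$. Whenever
the Kolmogorov norm or the Hardy--Krause variation appears, $\X$ is a product
of $d$ closed, possibly unbounded, intervals of $\R$, with its Borel sets.
Vectors are ordered coordinatewise, and
\[
\|\sigma\|_\Ko\coloneqq\sup_{c\in\X}|\sigma(O_c)|,\qquad
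O_c\coloneqq\{x\in\X:\ x\leq c\}.
\]
Since $\X$ is an increasing union of sets $O_c$, we have
$|\sigma(1)|\leq\|\sigma\|_\Ko\leq\|\sigma\|_\tv$.

\subsection{The Hardy--Krause variation}

A \emph{grid} of a bounded box $[a,b]\subseteq\X$ is a finite set
$\Gamma=\Gamma_1\times\dots\times\Gamma_d\subseteq[a,b]$ that contains $a$
and $b$. For $z\in\Gamma$, let $u(z)\coloneqq\{i:z_i<b_i\}$. For
$v\subseteq u(z)$, let $z^{+v}$ be obtained from $z$ by moving each
coordinate $i\in v$ to the next point of $\Gamma_i$. Put
\[
\Alt_\Gamma f(z)\coloneqq\sum_{v\subseteq u(z)}(-1)^{|v|}f(z^{+v}),\qquad
\V_{[a,b]}(f)\coloneqq\sum_{\emptyset\neq u\subseteq\{1,\dots,d\}}\
\sup_\Gamma\sum_{z\in\Gamma:\,u(z)=u}|\Alt_\Gamma f(z)|.
\]
The term indexed by $u$ is the Vitali variation of $f$ on the face
$\{x\in[a,b]:x_i=b_i\text{ for }i\notin u\}$. Thus $\V_{[a,b]}$ is the usual
Hardy--Krause variation, anchored at $b$.

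Fix bounded boxes $[a_n,b_n]$ that increase to $\X$, and put
\[
\V_\X(f)\coloneqq\liminf_{n\to\infty}\V_{[a_n,b_n]}(f),\qquad
\|\sigma\|_{\V_\X}\coloneqq
\sup\big\{|\sigma(f)|:\ \|f\|_\infty+\V_\X(f)\leq1\big\}.
\]
These are the variation and the dual norm of \citet{DG}. It is shown there
that the lower limit is a limit, and that functions of finite variation are
automatically measurable. Our arguments use neither fact.

\section{A Koksma--Hlawka inequality for signed measures}\label{sec:KH}

\begin{lemma}\label{lem:KH}
Every measurable $f\colon\X\to\R$ with $\V_\X(f)<\infty$ is bounded and
satisfies
\begin{equation}\label{eq:KH}
|\sigma(f)|\leq\|f\|_\infty\,|\sigma(1)|+\V_\X(f)\,\|\sigma\|_\Ko,
\qquad\sigma\in\mathcal{M}(\X).
\end{equation}
Moreover, $\|\sigma\|_{\V_\X}\leq\|\sigma\|_\Ko\leq2\|\sigma\|_{\V_\X}$ for
every $\sigma\in\mathcal{M}(\X)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:KH}.
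\end{proof}

\section{Perturbation analysis}\label{sec:main}

\subsection{Conditions on the model}\label{sub:conditions}

We keep the labels used by \citet[Section~4.3]{DG}.

\begin{enumerate}[label=\textbf{(A1)},leftmargin=*]
\item\label{A1} There are sets $D_t\in\mathcal{E}$, measures $\nu_{t+1}$ and
constants $\uq\in(0,1)$, $\xi>1$ and $\varrho\in(0,\uq^2)$ with the following
properties, where $S_t\coloneqq\{G_t\geq\varrho\}$. For all $t\geq1$,
\begin{align}
Q_{t+1}(x,D_{t+1})&\geq\uq
&&\text{if }x\in D_t,\label{eq:A1a}\\
\xi^{-1}\nu_{t+1}(A)\leq Q_{t+1}(x,A)&\leq\xi\,\nu_{t+1}(A)
&&\text{if }x\in S_t,\ A\in\mathcal{E},\ A\subseteq S_{t+1}.\label{eq:A1b}
\end{align}
\end{enumerate}
From now on, \ref{A1} holds and $\eta_1(D_1)>0$. By \eqref{eq:A1a}, each
$D_t$ is non-empty, and $\Phi_{s,t}(\mu)$ is defined as soon as $\mu(D_s)>0$.
Also $G_t\geq\uq$ on $D_t$, so that $D_t\subseteq S_t$. We use \eqref{eq:A1b}
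only through its consequence
\begin{equation}\label{eq:compare}
Q_{t+1}(f\ind_{S_{t+1}})(x)\leq\xi^2\,Q_{t+1}(f)(y),
\qquad x,y\in S_t,\quad f\geq0.
\end{equation}

Condition (A2) of \citet{DG} adds to \ref{A1} the requirement that
$\inf_t\Phi_{1,t}(\mu^*)(D_t)>0$ for some $\mu^*$. We do not impose it. Their
two further hypotheses, with (A2) removed from the first, are needed only for
the norms $\|\cdot\|_\Ko$ and $\|\cdot\|_{\V_\X}$.
\begin{enumerate}[label=\textbf{(A3)},leftmargin=*]
\item\label{A3} $V\coloneqq\sup_{t\geq1}\V_\X(\ind_{D_t})$ is finite.
\end{enumerate}
\begin{enumerate}[label=\textbf{(B1)},leftmargin=*]
\item\label{B1} Each $Q_{t+1}$ has a jointly measurable density
$q_{t+1}(x,x')$ relative to a $\sigma$-finite measure
$\varsigma_{t+1}(\dd x')$, and
\[
Z\coloneqq\sup_{t\geq1}\int_\X\V_\X\big(q_{t+1}(\cdot,x')\big)\,
\varsigma_{t+1}(\dd x')<\infty.
\]
\end{enumerate}
The last integral may be read as an upper integral, so the measurability of
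its integrand is immaterial.

Call a seminorm $\|\cdot\|\leq\|\cdot\|_\tv$ on $\mathcal{M}(\X)$
\emph{admissible}, with constant $L\geq1$, if
\begin{equation}\label{eq:adm}
|\sigma(D_t)|\leq L\|\sigma\|,\qquad
|\sigma Q_{t+1}(g)|\leq L\|g\|_\infty\|\sigma\|,\qquad
\|G_t\sigma\|\leq L\|\sigma\|
\end{equation}
for all $t\geq1$, all $\sigma\in\mathcal{M}(\X)$ and all bounded $g$.

\begin{proposition}\label{prop:adm}
The norm $\|\cdot\|_\tv$ is admissible. Under \ref{A3} and \ref{B1}, so are
$\|\cdot\|_\Ko$ and $\|\cdot\|_{\V_\X}$.
\end{proposition}
\begin{proof}
For $\|\cdot\|_\tv$, take $L=2$. For $\|\cdot\|_\Ko$, inequality
\eqref{eq:KH} gives $|\sigma(D_t)|\leq(1+V)\|\sigma\|_\Ko$. If $\sigma(1)=0$,
then Fubini's theorem and \eqref{eq:KH} give
\[
|\sigma Q_{t+1}(g)|\leq\|g\|_\infty\int_\X
\big|\sigma\big(q_{t+1}(\cdot,x')\big)\big|\,\varsigma_{t+1}(\dd x')
\leq Z\|g\|_\infty\|\sigma\|_\Ko.
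\]
For general $\sigma$, fix $x\in\X$ and apply this to
$\sigma-\sigma(1)\delta_x$, whose Kolmogorov norm is at most
$2\|\sigma\|_\Ko$. We get
$|\sigma Q_{t+1}(g)|\leq(1+2Z)\|g\|_\infty\|\sigma\|_\Ko$. Now take $g=1$ and
replace $\sigma$ by $\ind_{O_c}\sigma$. Since
$O_c\cap O_{c'}=O_{c\wedge c'}$,
\[
|(G_t\sigma)(O_c)|\leq(1+2Z)\|\ind_{O_c}\sigma\|_\Ko
\leq(1+2Z)\|\sigma\|_\Ko.
\]
So $\|\cdot\|_\Ko$ is admissible with $L=1+V+2Z$. By Lemma~\ref{lem:KH},
$\|\cdot\|_{\V_\X}$ is admissible with twice this constant.
\end{proof}

\subsection{Stability properties of the semigroup}\label{sub:stability}

Put $\kappa\coloneqq\uq/\xi^2$, and fix $\alpha\in(0,1/2]$ strictly smaller
than both $\eta_1(D_1)$ and $\kappa(1-\uq)$. Then
$\uq/\alpha+1/\kappa<1/\alpha$, so we can fix $\epsilon>0$ such that
\begin{equation}\label{eq:constants}
\epsilon\leq\kappa\alpha,\qquad
\alpha+\epsilon\leq\eta_1(D_1),\qquad
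\frac{\uq}{\alpha}+\frac1\kappa\leq\frac{1}{\alpha+\epsilon}.
\end{equation}
We also put
\[
\K_t\coloneqq\{\mu\in\mathcal{P}(\X):\ \mu(D_t)\geq\alpha\},\qquad
\gamma\coloneqq\uq\alpha,\qquad
H\coloneqq\frac{\xi^2}{\uq^2-\varrho},\qquad
\theta\coloneqq1-\frac{\epsilon}{H}\in(0,1).
\]

The first lemma splits off a common piece without leaving the sets $\K_t$.

\begin{lemma}\label{lem:split}
For each $t\geq1$ there is a probability measure $\pi_{t+1}$, carried by
$D_{t+1}$, such that every $\mu\in\K_t$ satisfies
\[
\Phi_{t+1}(\mu)(D_{t+1})\geq\alpha+\epsilon
\qquad\text{and}\qquad
\Phi_{t+1}(\mu)=\epsilon\,\pi_{t+1}+(1-\epsilon)\,\mu'
\quad\text{for some }\mu'\in\K_{t+1}.
\]
In particular, $\eta_t\in\K_t$ and $\eta_t(G_t)\geq\gamma$ for all $t\geq1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:split}.
\end{proof}

The second says that no starting point survives much better than the points
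of $D_s$.

\begin{lemma}\label{lem:survival}
For $1\leq s\leq t$, we have
$\|Q_{s,t}(1)\|_\infty\leq H\inf_{D_s}Q_{s,t}(1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:survival}.
\end{proof}

The common piece therefore carries a share at least $\epsilon/H$ of the
surviving mass, and Doeblin's argument applies.

\begin{lemma}\label{lem:forget}
For $1\leq s\leq t$ and $\mu,\tilde\mu\in\K_s$, we have
$\|\Phi_{s,t}(\mu)-\Phi_{s,t}(\tilde\mu)\|_\tv\leq\theta^{t-s}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:forget}.
\end{proof}

Every Dirac mass is a linear combination of two elements of $\K_s$, with
coefficients $2$ and $-1$. This turns forgetting into a Lipschitz estimate
with the same rate.

\begin{lemma}\label{lem:lip}
Let $\|\cdot\|$ be admissible with constant $L$. For $1\leq s<t$ and
$\mu,\tilde\mu\in\K_s$,
\[
\|\Phi_{s,t}(\mu)-\Phi_{s,t}(\tilde\mu)\|_\tv
\leq\frac{3HL}{\gamma}\,\theta^{t-s-1}\,\|\mu-\tilde\mu\|.
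\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

\subsection{Total variation and Kolmogorov norm estimates}

Let $\varpi\colon[0,\infty)\to[0,1]$ be non-decreasing and positive on
$(0,\infty)$. Given an approximation $\mu_t$ and a seminorm $\|\cdot\|$, the
largest weighted local error is
\[
\Delta_T\coloneqq
\Big(\varpi\big(\eta_1(D_1)\big)\|\mu_1-p_1\|\Big)\vee
\max_{1\leq t<T}\Big(\varpi\big(\mu_t(D_t)\big)\|\mu_{t+1}-p_{t+1}\|\Big).
\]

\begin{theorem}\label{thm:main}
Suppose that \ref{A1} holds with $\eta_1(D_1)>0$, and that $\|\cdot\|$ is
admissible with constant $L$. Put
$C_0\coloneqq3H^2L/\big(\gamma\epsilon\,\varpi(\alpha)\big)$. Then every
approximation satisfies, for $1\leq t\leq T$,
\[
\|p_t-\eta_t\|_\tv\leq C_0\Delta_T
\qquad\text{and}\qquad
\|\mu_t-\eta_t\|\leq2C_0\Delta_T.
\]
In particular, $|\mu_t(f)-\eta_t(f)|\leq|\mu_t(f)-p_t(f)|+C_0\Delta_T$ for
every $f\in\mathcal{B}_1(\X)$.
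\end{theorem}
\begin{proof}
Put $e\coloneqq\Delta_T/\varpi(\alpha)$. If $Le>\epsilon$, then
$C_0\Delta_T>1$ and there is nothing to prove. So assume $Le\leq\epsilon$. We
claim that, for $1\leq t\leq T$,
\begin{equation}\label{eq:stay}
p_t(D_t)\geq\alpha+\epsilon,\qquad\|\mu_t-p_t\|\leq e,\qquad\mu_t\in\K_t.
\end{equation}
The first two properties imply the third, because
$\mu_t(D_t)\geq p_t(D_t)-Le$ by \eqref{eq:adm}. They hold at $t=1$ because
$\eta_1(D_1)\geq\alpha+\epsilon$. If $\mu_t\in\K_t$ and $t<T$, they hold at
$t+1$, by Lemma~\ref{lem:split} and because
$\varpi(\mu_t(D_t))\geq\varpi(\alpha)$. This proves \eqref{eq:stay}.

For $s<t$ we have $\Phi_{s,t}(\mu_s)=\Phi_{s+1,t}(p_{s+1})$, and so
\[
p_t-\eta_t=\sum_{s=1}^{t-1}\big(\Phi_{s,t}(\mu_s)-\Phi_{s,t}(p_s)\big).
\]
By \eqref{eq:stay}, Lemma~\ref{lem:lip} applies to each term. Hence
\[
\|p_t-\eta_t\|_\tv\leq\frac{3HL}{\gamma}\,\frac{e}{1-\theta}=C_0\Delta_T.
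\]
Finally, $\|\mu_t-\eta_t\|\leq e+\|p_t-\eta_t\|_\tv\leq2C_0\Delta_T$.
\end{proof}

The bounds for the updated model come from a single identity.

\begin{proposition}\label{prop:update}
Under the hypotheses of Theorem~\ref{thm:main}, let $t\geq1$, let
$\mu\in\mathcal{P}(\X)$ satisfy $\mu(G_t)>0$, and put
$\sigma\coloneqq\mu-\eta_t$.
\begin{enumerate}[label=(\roman*)]
\item We have $\|\Psi_t(\mu)-\widehat\eta_t\|\leq2L\|\sigma\|/\gamma$.
\item If $f\in\mathcal{B}_1(\X)$, then
$|\Psi_t(\mu)(f)-\widehat\eta_t(f)|\leq
\big(|\sigma(G_tf)|+L\|\sigma\|\big)/\gamma$.
\item Let $f\colon\X\to\R$ and $r\in\R$ be such that
$g\coloneqq(f+r)G_t\in\mathcal{B}_1(\X)$. If $\|\sigma\|\leq\gamma/(2L)$, then
\[
|\Psi_t(\mu)(f)-\widehat\eta_t(f)|\leq
\frac{|\sigma(g)|}{\gamma}+\frac{2L}{\gamma^2}\|\sigma\|.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Since $G_t\sigma=\mu(G_t)\Psi_t(\mu)-\eta_t(G_t)\widehat\eta_t$, we have
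\[
\Psi_t(\mu)-\widehat\eta_t=
\frac{G_t\sigma-\sigma(G_t)\,\Psi_t(\mu)}{\eta_t(G_t)}.
\]
Here $\eta_t(G_t)\geq\gamma$ and $\|\Psi_t(\mu)\|\leq1$. By \eqref{eq:adm},
both $\|G_t\sigma\|$ and $|\sigma(G_t)|=|\sigma Q_{t+1}(1)|$ are at most
$L\|\sigma\|$. This gives (i) and (ii). In (iii) we have
$\mu(G_t)\geq\gamma/2$, so that
$0\leq\Psi_t(\mu)(f+r)=\mu(g)/\mu(G_t)\leq2/\gamma$. It remains to integrate
$f+r$ against both sides of the identity.
\end{proof}

\begin{remark}\label{rem:recover}
Theorem~\ref{thmA} follows from Proposition~\ref{prop:adm},
Theorem~\ref{thm:main} with $\varpi\equiv1$, and
Proposition~\ref{prop:update}(i). The precise form of the theorem of
\citet{DG} consists of four statements, and each is contained in the above.
Their Theorems~4.13 and~4.15 follow from Theorem~\ref{thm:main}, applied to
$\|\cdot\|_\tv$ and $\|\cdot\|_{\V_\X}$, because
$\Delta_T\leq\vartheta(\Delta_T)/\log2$. Their Propositions~4.14 and~4.16 are
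Proposition~\ref{prop:update} for the same two norms; in the first case one
also uses $|\sigma(g)|\leq\|\sigma\|_\tv$. They require $\mu_t$ to charge a
set $W_t$ on which $G_t>0$, so their sequences are approximations in our
sense.
\end{remark}

\section{Error bounds for particle filters}\label{sec:PF}

Suppose that every $G_t$ is positive. The bootstrap particle filter is the
random approximation $\mu_t=\eta_t^N$ in which, given the past, $\eta_t^N$ is
the empirical measure of $N$ independent draws from $p_t$. The next bound
improves \citet[Theorem~D]{DG} by a logarithmic factor.

\begin{corollary}
Suppose that \ref{A1}, \ref{A3} and \ref{B1} hold and that $\eta_1(D_1)>0$.
There is a finite $C$ such that, for all $N,T\geq1$ and $q\in(0,1]$, with
probability at least $1-q$,
\[
\max_{1\leq t\leq T}\Big(\|\eta^N_t-\eta_t\|_\Ko\vee
\|\Psi_t(\eta^N_t)-\widehat\eta_t\|_\Ko\Big)
\leq C\sqrt{\frac{1+\log(T/q)}{N}}.
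\]
\end{corollary}
\begin{proof}
By \citet{Kiefer}, there is a constant $c_d\geq1$ with the following property.
For every law $p$ on $\R^d$, every $N\geq1$ and every $r\geq0$, the empirical
measure $p^N$ of $N$ independent draws from $p$ satisfies
$\mathbb{P}(\sqrt N\|p^N-p\|_\Ko>r)\leq c_d\exp(-r^2)$. Apply this
conditionally at each time $t\leq T$, with $r^2=\log(c_dT/q)$. A union bound
and Theorem~\ref{thmA} complete the proof.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

First, Lemma~\ref{lem:split} shows that condition (A2) of \citet{DG} follows
from \ref{A1} whenever $D_1$ is non-empty. The constants obtained here depend
on the model only through $\uq$, $\xi$, $\varrho$, $L$ and a lower bound on
$\eta_1(D_1)$.

Second, the square in the condition $\varrho<\uq^2$ is what drives the
two-step induction of Lemma~\ref{lem:survival}, and the threshold $\uq^2$
cannot be raised. Let $\uq^2<r<\varrho\leq\uq$, and choose $\beta\in(0,1)$
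with $\lambda\coloneqq(1-\beta)r>\uq^2$. On $\{0,1,2\}$, consider the
homogeneous kernel whose non-zero entries are
\[
Q(0,0)=\uq,\qquad Q(1,0)=\beta,\qquad Q(1,2)=1-\beta,\qquad Q(2,1)=r.
\]
Then \eqref{eq:A1a} and \eqref{eq:A1b} hold with $D_t=\{0\}$, $S_t=\{0,1\}$
and $\nu_{t+1}=\delta_0$, and the flow started at $\delta_0$ is constant.
Start instead from $\mu_1=(1-\Delta)\delta_0+\Delta\delta_1$ and make no
further error. The ratio $\mu_{2k+1}(\{0\})/\mu_{2k+1}(\{1\})$ tends to
$\beta\uq/(\lambda-\uq^2)$ for every $\Delta\in(0,1)$. So the largest global
error does not tend to zero with $\Delta$.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:KH}}\label{app:KH}

\emph{Step 1: finitely supported measures.}
Let $\sigma$ have finite support. Take $n$ so large that $[a_n,b_n]$ contains
this support, and take a grid $\Gamma$ of $[a_n,b_n]$ that contains it too.
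Then
\[
f(x)=\sum_{z\in\Gamma:\,z\geq x}\Alt_\Gamma f(z),\qquad x\in\Gamma.
\]
Indeed, this is a telescoping sum when $d=1$, and in general $\Alt_\Gamma$ is
the product of the one-dimensional operators acting on each coordinate.
Integrating gives $\sigma(f)=\sum_{z\in\Gamma}\Alt_\Gamma f(z)\,\sigma(O_z)$.
The term $z=b_n$ equals $f(b_n)\sigma(1)$, and hence
\[
|\sigma(f)|\leq|f(b_n)|\,|\sigma(1)|+\V_{[a_n,b_n]}(f)\,\|\sigma\|_\Ko.
\]
With $\sigma=\delta_x-\delta_y$, taking the lower limit in $n$ gives
$|f(x)-f(y)|\leq\V_\X(f)$, so $f$ is bounded. The same limit then gives
\eqref{eq:KH} for every finitely supported $\sigma$.

\emph{Step 2: general measures.}
Write $\sigma=r\mu-r'\mu'$ with $r,r'\geq0$ and
$\mu,\mu'\in\mathcal{P}(\X)$. Define $\sigma_N$ by replacing $\mu$ and $\mu'$
with the empirical measures of the first $N$ terms of i.i.d.\ sequences with
these laws. Then $\sigma_N(1)=\sigma(1)$. Almost surely,
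$\sigma_N(f)\to\sigma(f)$ by the law of large numbers, and
$\|\sigma_N-\sigma\|_\Ko\to0$ by the Glivenko--Cantelli theorem in $\R^d$. So
\eqref{eq:KH} passes from $\sigma_N$ to $\sigma$.

\emph{Step 3: comparison of the norms.}
Since $|\sigma(1)|\leq\|\sigma\|_\Ko$, inequality \eqref{eq:KH} gives
$\|\sigma\|_{\V_\X}\leq\|\sigma\|_\Ko$. Conversely, let $c\in[a_n,b_n]$. For
any grid $\Gamma$ of this box, $\Alt_\Gamma\ind_{O_c}$ is the indicator of the
largest grid point $z\leq c$. The set $u(z)=\{i:c_i<b_{n,i}\}$ does not depend
on $\Gamma$. Hence $\V_\X(\ind_{O_c})\leq1$ for every $c\in\X$, and
$|\sigma(O_c)|\leq2\|\sigma\|_{\V_\X}$.
\qed

\subsection{Proofs of the lemmas in Section~\ref{sub:stability}}
\label{app:main}

\subsubsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

Fix $y\in D_t$ and put
$\pi_{t+1}(A)\coloneqq Q_{t+1}(y,A\cap D_{t+1})/Q_{t+1}(y,D_{t+1})$. For
$x\in S_t$, \eqref{eq:compare} and \eqref{eq:A1a} give
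\[
Q_{t+1}(x,A)\geq\xi^{-2}Q_{t+1}(y,A\cap D_{t+1})\geq\kappa\,\pi_{t+1}(A).
\]
Thus every $\mu\in\K_t$ satisfies
\begin{equation}\label{eq:minor}
\mu Q_{t+1}\geq\kappa\,\mu(S_t)\,\pi_{t+1}.
\end{equation}
So $\mu Q_{t+1}(D_{t+1})$ is at least $\kappa\mu(S_t)$, and by \eqref{eq:A1a}
it is also at least $\uq\,\mu(D_t)$. Since $\mu(G_t)\leq\varrho+\mu(S_t)$ and
$\varrho<\uq^2$, we get
\begin{equation}\label{eq:drift}
\frac{1}{\Phi_{t+1}(\mu)(D_{t+1})}
\leq\frac{\varrho+\mu(S_t)}{\mu Q_{t+1}(D_{t+1})}
\leq\frac{\uq}{\mu(D_t)}+\frac1\kappa.
\end{equation}
By \eqref{eq:constants}, the right-hand side is at most
$1/(\alpha+\epsilon)$. This is the first assertion.

Next, $\mu(G_t)\leq1$ and $\kappa\mu(S_t)\geq\kappa\alpha\geq\epsilon$, so
\eqref{eq:minor} gives $\Phi_{t+1}(\mu)\geq\epsilon\pi_{t+1}$. Therefore
$\mu'\coloneqq(\Phi_{t+1}(\mu)-\epsilon\pi_{t+1})/(1-\epsilon)$ is a
probability measure, and $\mu'(D_{t+1})\geq\alpha/(1-\epsilon)\geq\alpha$.
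The statement about $\eta_t$ follows by induction from $\eta_1\in\K_1$, and
from $G_t\geq\uq$ on $D_t$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:survival}}\label{app:survival}

Fix $t$. For $s\leq t$ put $h_s\coloneqq Q_{s,t}(1)$,
$m_s\coloneqq\|h_s\|_\infty$ and $l_s\coloneqq\inf_{D_s}h_s$. For $s<t$ we
have $h_s=Q_{s+1}(h_{s+1})$, and so
\begin{equation}\label{eq:two}
l_s\geq\uq\,l_{s+1},\qquad h_s\leq\varrho\,m_{s+1}\ \text{ outside }S_s.
\end{equation}
We prove $m_s\leq Hl_s$ by backward induction. For $s=t$ and $s=t-1$ it holds
because $m_s\leq1$, $l_s\geq\uq$ and $H\geq1/\uq$. Let $s\leq t-2$, and
suppose that it holds at $s+1$ and $s+2$.

If $x\notin S_s$, then \eqref{eq:two} gives
$h_s(x)\leq\varrho Hl_{s+1}\leq Hl_s$. If $x\in S_s$, split the next step
according to whether it lands in $S_{s+1}$. By \eqref{eq:compare} and
\eqref{eq:two}, for every $y\in D_s$,
\[
h_s(x)=Q_{s+1}(h_{s+1}\ind_{S_{s+1}})(x)
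+Q_{s+1}(h_{s+1}\ind_{\X\setminus S_{s+1}})(x)
\leq\xi^2h_s(y)+\varrho\,m_{s+2}.
\]
Take the infimum over $y$ and use $m_{s+2}\leq Hl_{s+2}\leq Hl_s/\uq^2$. This
gives
\[
h_s(x)\leq\Big(\xi^2+\frac{\varrho H}{\uq^2}\Big)l_s
\leq\frac{\xi^2+\varrho H}{\uq^2}\,l_s=Hl_s,
\]
which completes the induction.
\qed

\subsubsection{Proof of Lemma~\ref{lem:forget}}\label{app:forget}

Fix $t$ and $f\in\mathcal{B}_1(\X)$. For $s\leq t$, let $I_s$ be the smallest
closed interval that contains $\{\Phi_{s,t}(\mu)(f):\mu\in\K_s\}$. Since
$I_t\subseteq[0,1]$, it suffices to show that the lengths satisfy
$|I_s|\leq\theta|I_{s+1}|$ for $s<t$.

Put $h\coloneqq Q_{s+1,t}(1)$ and
$v\coloneqq\Phi_{s+1,t}(\pi_{s+1})(f)\in I_{s+1}$. Let $\mu\in\K_s$, and write
$\Phi_{s+1}(\mu)=\epsilon\pi_{s+1}+(1-\epsilon)\mu'$ as in
Lemma~\ref{lem:split}. Applying $Q_{s+1,t}$ and normalizing gives
\[
\Phi_{s,t}(\mu)(f)=w\,v+(1-w)\,\Phi_{s+1,t}(\mu')(f),\qquad
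w\coloneqq\frac{\epsilon\,\pi_{s+1}(h)}{\Phi_{s+1}(\mu)(h)}\leq1.
\]
As $\pi_{s+1}$ is carried by $D_{s+1}$, Lemma~\ref{lem:survival} gives
$w\geq\epsilon/H$. Thus $0\leq1-w\leq\theta$. The interval $I_{s+1}-v$
contains $0$, so
\[
\Phi_{s,t}(\mu)(f)-v\in(1-w)(I_{s+1}-v)\subseteq\theta\,(I_{s+1}-v).
\]
Since $v$ does not depend on $\mu$, this proves $|I_s|\leq\theta|I_{s+1}|$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

Let $f\in\mathcal{B}_1(\X)$, and put
$c\coloneqq\Phi_{s,t}(\tilde\mu)(f)$, $g\coloneqq Q_{s+1,t}(f-c)$ and
$h\coloneqq Q_{s+1,t}(1)$. Then $\tilde\mu Q_{s+1}(g)=0$, so
\begin{equation}\label{eq:ratio}
\Phi_{s,t}(\mu)(f)-\Phi_{s,t}(\tilde\mu)(f)
=\frac{(\mu-\tilde\mu)Q_{s+1}(g)}{\mu Q_{s+1}(h)}.
\end{equation}
By \eqref{eq:adm}, the numerator is at most
$L\|g\|_\infty\|\mu-\tilde\mu\|$ in absolute value. By \eqref{eq:A1a} and
Lemma~\ref{lem:survival}, the denominator is at least
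$\gamma\inf_{D_{s+1}}h\geq\gamma\|h\|_\infty/H$.

It remains to bound $g$. Since $\Phi_{s+1}(\tilde\mu)\in\K_{s+1}$,
Lemma~\ref{lem:forget} shows that every $\lambda\in\K_{s+1}$ satisfies
\[
|\lambda(g)|=\lambda(h)\,\big|\Phi_{s+1,t}(\lambda)(f)-c\big|
\leq\theta^{t-s-1}\|h\|_\infty.
\]
Fix $y\in D_{s+1}$ and let $x\in\X$. Because $\alpha\leq1/2$, both $\delta_y$
and $\lambda\coloneqq(\delta_x+\delta_y)/2$ belong to $\K_{s+1}$. From
$g(x)=2\lambda(g)-\delta_y(g)$ we get
$\|g\|_\infty\leq3\theta^{t-s-1}\|h\|_\infty$. Insert these bounds in
\eqref{eq:ratio} and take the supremum over $f$.
\qed

\end{document}
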